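# A LINESEARCH-FREE ALGORITHM FOR CONTINUOUS PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITH A PROJECTION COUNT INDEPENDENT OF THE MODULUS OF CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hai [Pacific J. Optim. 17, 269–288 (2021)] proved the convergence of two linesearch-free algorithms for non-Lipschitz pseudomonotone variational inequalities. They use one projection per iteration, but the total number of projections needed for a given accuracy can be arbitrarily large. We propose a linesearch-free algorithm for which this total is controlled. If the mapping is continuous and pseudomonotone on the feasible set and a solution exists, its outputs converge to a solution. Moreover, a normalized residual $\varepsilon$ is reached after $O(\varepsilon^{-2}\log^7(1/\varepsilon))$ projections. The constant depends only on the radius of a known ball in the feasible set and the distance from its center to the solution set. The modulus of continuity affects only the bound on the number of evaluations of the mapping. In high dimension, the exponent $2$ is optimal among deterministic methods that evaluate the mapping only at feasible points.

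**Key words:** *variational inequality, pseudomonotonicity, non-Lipschitz mapping, projection complexity*

**Mathematics Subject Classification:** *47J20, 49J40, 65K15, 90C60*

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^m$ and a mapping $A:C\to\mathbb R^m$, we consider the problem

$$\text{find }x^*\in C\text{ such that }\langle A(x^*),y-x^*\rangle\ge0\quad\forall y\in C.\tag{VI(A,C)}$$

Its solution set is written $Sol(A,C)$. We regard the projection $P_C$ as the expensive operation, and as our means of access to $C$. Accuracy is measured by

$$\operatorname{res}(y):=\|y-P_C(y-\hat A(y))\|,\qquad \hat A(y):=\frac{A(y)}{\max\{1,\|A(y)\|\}}.\tag{1.1}$$

This residual vanishes exactly on $Sol(A,C)$.

The extragradient method [10] projects twice per iteration, and the methods of Censor et al. [5] and Tseng [19] project once. With a fixed step, all three need Lipschitz continuity. The method of Solodov and Svaiter [17] converges for continuous pseudomonotone mappings, at the price of an Armijo line search. Hai [9] avoided both the Lipschitz condition and the line search. His Tseng-type scheme is

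$$\begin{cases}y^k=P_C(x^k-\lambda_kA(x^k)),\qquad\lambda_k=\alpha_k/\max\{1,\|A(x^k)\|\},\\ x^{k+1}=y^k+\lambda_k[A(x^k)-A(y^k)],\end{cases}\tag{1.2}$$

where $\alpha_k$ is reduced whenever a single test fails. Theorems 3.2 and 3.4 of [9] give convergence of a subgradient extragradient scheme and of (1.2). They assume that a solution exists and that $A$ is pseudomonotone on $C$ and continuous on $\mathbb R^m$. They also assume that

$$\|x-y\|\le\delta\ \Rightarrow\ \|A(x)-A(y)\|\le\mu\qquad(x\in\mathbb R^m,\ y\in C)\tag{1.3}$$

for some $\delta,\mu>0$ with $\alpha_0<\delta/(1+\mu)$. Other linesearch-free methods treat uniformly continuous quasimonotone mappings [20] and locally Lipschitz monotone mappings [13, 15].

These results control the number of projections per iteration, while the total still depends on the regularity of $A$. For pseudomonotone mappings, Dang and Lan [6] obtained $O(\varepsilon^{-2})$ iterations in the Lipschitz case and $O(\varepsilon^{-2/\nu})$ in the $\nu$-Hölder case, each with at least one projection. For merely continuous mappings, schemes such as (1.2) admit no uniform bound at all (Proposition 4.1).

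Under convexity or monotonicity, one can save expensive operations by performing more of the cheap ones. Examples are gradient sliding [11], the projection-efficient subgradient method [18], and Douglas–Rachford splitting [12] when $A$ is monotone on the whole space. These methods solve proximal subproblems. That approach does not carry over directly, because adding a proximal term can destroy pseudomonotonicity.

In this paper we strengthen the convergence theorem of [9] by means of a new algorithm, in which every step uses at most one projection onto $C$ and every step-size update uses one test. Condition (1.3) is dropped, and $A$ is needed only on $C$. The main new conclusion is that $O(\varepsilon^{-2}\log^7(1/\varepsilon))$ projections suffice for *every* solvable continuous pseudomonotone problem, with a constant depending only on an inscribed ball and the distance to the solution set. In the Hölder case, the exponent for projections thus falls from $2/\nu$ to $2$, while the number of evaluations keeps the order $\varepsilon^{-2/\nu}$, both up to logarithms. We know of no earlier bound of this kind for pseudomonotone mappings.

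The idea is to regularize the feasible set instead of the mapping. We add to it a nested family of small, increasingly flat intersections of two balls, and solve auxiliary problems on their translates. Several ingredients are borrowed:

- the doubling of the regularization imitates Allen-Zhu [1];
- the use of a predicted direction follows [16], and the correction step follows [19];
- rescaling a set to make room for a ball appears in [8];
- subproblems on small balls are used in convex optimization in [4];
- the outer iteration is a separating hyperplane step, as in [17].

Section 2 collects the tools. Section 3 contains the algorithm and its analysis. Section 4 proves lower bounds and shows how to find the inscribed ball. Section 5 gives an application.

## 2 Preliminaries

We write $B(x,s)$ for the closed ball with center $x$ and radius $s$. For $z\in C$, the normal cone is $N_C(z):=\{v:\langle v,y-z\rangle\le0\ \forall y\in C\}$.

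**Proposition 2.1** ([2]; [3, Lemma 2.2])**.** *Let $u,h\in\mathbb R^m$ and $z\in C$. Then*

(i) *$z=P_C(u)$ if and only if $u-z\in N_C(z)$;*

(ii) *$P_C$ and $I-P_C$ are nonexpansive;*

(iii) *$t\mapsto\|u-P_C(u-th)\|/t$ is nonincreasing on $(0,\infty)$.*

By (iii), the usual residual satisfies $\|y-P_C(y-A(y))\|\le\max\{1,\|A(y)\|\}\operatorname{res}(y)$.

**Definition 2.2.** A mapping $F$ is *pseudomonotone* on a set $Q$ if, for all $x,y\in Q$,
$$\langle F(y),x-y\rangle\ge0\ \Rightarrow\ \langle F(x),x-y\rangle\ge0.$$

Multiplication by a positive function preserves this property and the solution set. In particular, this applies to $\hat A$. Since $\hat A=P_{B(0,1)}\circ A$, we also have $\|\hat A(x)-\hat A(y)\|\le\|A(x)-A(y)\|$.

**Lemma 2.3** ([7])**.** *Let $F$ be continuous and pseudomonotone on a nonempty closed convex set $Q$. If $Q$ is compact, then $Sol(F,Q)\ne\emptyset$. In any case, every $w^*\in Sol(F,Q)$ satisfies $\langle F(w),w-w^*\rangle\ge0$ for all $w\in Q$.*

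The auxiliary problems will be solved by the extragradient method with a step-size rule of the type used in [9]. Let $Q$ be compact and convex with diameter at most $2\rho$, and let $\zeta>0$. Starting from $\xi^0\in Q$ and $\alpha_0=\rho/\zeta$, compute

$$\begin{cases}w^k=P_Q(\xi^k-\alpha_kF(\xi^k)),\qquad \xi^{k+1}=P_Q(\xi^k-\alpha_kF(w^k)),\\ a_k=\|\xi^k-w^k\|,\qquad f_k=\|F(\xi^k)-F(w^k)\|,\\ \alpha_{k+1}=\alpha_k\text{ if }\alpha_kf_k\le a_k/2,\qquad\alpha_{k+1}=\alpha_k/2\text{ otherwise.}\end{cases}\tag{2.1}$$

Stop and return $w=w^k$ as soon as $a_k/\alpha_k+f_k\le\zeta$.

**Lemma 2.4.** *Let $F$ be continuous and pseudomonotone on $Q$. Let $\eta>0$ be such that $\|F(v)-F(v')\|\le\zeta/6$ whenever $v,v'\in Q$ and $\|v-v'\|\le\eta$. Then (2.1) stops within $32(1+\rho^2/\eta^2)$ iterations, and*
$$\langle F(w),w-v\rangle\le2\rho\zeta\quad\forall v\in Q.\tag{2.2}$$

*Proof.* By Proposition 2.1(i), $\langle(\xi^k-w^k)/\alpha_k-F(\xi^k),w^k-v\rangle\ge0$ for $v\in Q$. Together with the stopping rule, this gives (2.2).

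Fix $w^*\in Sol(F,Q)$. Proposition 2.1(i) and Lemma 2.3 yield
$$\begin{aligned}\|\xi^{k+1}-w^*\|^2&\le\|\xi^k-w^*\|^2-\|\xi^k-\xi^{k+1}\|^2+2\alpha_k\langle F(w^k),w^k-\xi^{k+1}\rangle\\&\le\|\xi^k-w^*\|^2-a_k^2-\|w^k-\xi^{k+1}\|^2+2\alpha_kf_k\|w^k-\xi^{k+1}\|\\&\le\|\xi^k-w^*\|^2-a_k^2+\alpha_k^2f_k^2.\end{aligned}$$
Consider an iteration that does not stop and has $\alpha_k=2^{-l}\rho/\zeta$.

If the step is kept, then $a_k>2\alpha_k\zeta/3$, so the squared distance to $w^*$ drops by more than $4^{-l}\rho^2/3$. Hence this value of the step is used at most $1+12\cdot4^l$ times.

If the step is halved, then $f_k>\zeta/3$, and so $a_k>\eta$. Dividing $[\xi^k,w^k]$ into $\lceil a_k/\eta\rceil$ equal parts gives $f_k\le a_k\zeta/(3\eta)$. Since $a_k<2\alpha_kf_k$, we obtain $2^l<2\rho/(3\eta)$.

Thus only indices $l$ with $2^l\le\max\{1,4\rho/(3\eta)\}$ occur. Summing over them gives the bound. □

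## 3 Main Results

**Assumption 3.1.** The following conditions are in force throughout this section.

(B1) $A$ is continuous and pseudomonotone on $C$.

(B2) $Sol(A,C)\ne\emptyset$.

(B3) A number $r>0$ with $B(0,r)\subset C$ is given.

Condition (B3) excludes no feasible set. Section 4.3 shows how to arrange it with $2m+1$ projections.

The first algorithm finds either an approximate solution near a given point $x$, or a direction leading from $x$ towards all solutions. Its auxiliary problems are posed on intersections of two balls. The projection onto such a set reduces to elementary plane geometry and does not involve $C$.

**Algorithm 3.2** (Local step at $x\in C$ with level $j\ge0$)**.**

**Step 0.** Put $\varepsilon=2^{-j}$, $L=j+8$, $s=L^{-1/2}$, $\kappa=2^{-8}$, $\tau=\kappa s/8$ and
$$\theta=\frac{\tau\varepsilon s}{2(r+\|x\|+1)},\quad\rho=\theta r,\quad\gamma=\frac\rho{32L},\quad\zeta=\frac{\tau\varepsilon}{32L},\quad T=\Big\lceil\frac{9s^2}{\kappa^2\gamma^2}\Big\rceil.$$
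Let $F(w):=\hat A(w/(1+\theta))$. Set $i=0$, $c_0=h_0=0$ and $u=x$.

**Step 1** (start of stage $i$)**.** Put $R_i=2^i\gamma$ and $S_i=B(c_i,R_i)\cap B(0,\rho)$.

**Step 2** (reset)**.** Set $u:=P_C(u)$ and $\lambda:=\kappa\gamma$.

**Step 3.** Compute $z=P_C(u-\lambda h_i)$. Let $w$ be returned by (2.1) with $Q=z+S_i$ and $\xi^0=z$. Put
$$n=\frac{F(w)}{\|F(w)\|},\qquad b=u-z+\lambda(n-h_i),\qquad g=\frac{\|F(w)\|}\lambda\,b,$$
where $n$ is any unit vector if $F(w)=0$. **If** $\|g\|\le\varepsilon$ or $\langle g,x-z\rangle\ge\tau s\|g\|$, **then** STOP and return $y=w/(1+\theta)$, $z$ and $g$.

**Step 4.** Put $\delta=\|u-z\|$, $E=\lambda\|n-h_i\|$ and $\beta=\gamma/\max\{\gamma,E\}$. Update $u:=P_{B(x,s)}(u-\beta b)$. One pass through Steps 3 and 4 is called a *round*.

- **If** $\delta+E>\gamma/4$, the round is *large*: GOTO **Step 2**.
- **If** $\delta+E\le\gamma/4$ and $\lambda<\kappa R_i$, the round is *preparatory*: double $\lambda$ and GOTO **Step 3**.
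- **Otherwise** the round is *regular*: GOTO **Step 5**.

**Step 5.** **If** stage $i$ has had fewer than $T$ regular rounds, GOTO **Step 3**. **Else** let $h_{i+1}$ be the mean of the vectors $n$ of these $T$ rounds, put $c_{i+1}=c_i+R_ih_{i+1}$, update $i:=i+1$ and GOTO **Step 1**.

**Theorem 3.3.** *Under (B1) and (B3), Algorithm 3.2 stops after $O(L^2T)$ rounds, with an absolute implied constant. The returned points $y,z$ belong to $C$ and satisfy*
$$g-\hat A(y)\in N_C(z),\qquad\|y-z\|\le\tau\varepsilon s/2,\qquad\|y-x\|\le2s.\tag{3.1}$$

*Proof.* Let $K:=C\cap B(x,s+\gamma)$. By (B3) and convexity,
$$K+B(0,\rho)\subset C+\theta C=(1+\theta)C.$$
On this set $F$ is continuous and pseudomonotone, and $\|F\|\le1$. Since $\|h_i\|\le1$ for all $i$, we have $0\in S_0\subset S_1\subset\cdots$. The parameters satisfy
$$\rho\ge256\gamma,\qquad(L+1)\gamma\le\rho/2,\qquad2\gamma\le\tau s.\tag{3.2}$$

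**Claim 1:** *Whenever Step 3 is performed, $u\in B(x,s)$ and $\|u-z\|\le\gamma$. In particular, $z\in K$.*

The first assertion holds because $x\in C$, so that $P_C$ maps $B(x,s)$ into itself. After a reset, $u\in C$ and $\|u-z\|\le\lambda=\kappa\gamma$.

Otherwise, the preceding round belongs to the same stage and is not large. Its update $u^+$ therefore satisfies $\|u^+-u\|\le\|b\|\le\gamma/4$. By Proposition 2.1(ii),
$$\|u^+-P_C(u^+-\lambda h_i)\|\le\delta+\|u^+-u\|\le\gamma/2.$$
The new step is $\lambda$ or $2\lambda$, so Proposition 2.1(iii) gives the claim.

We shall prove by induction that every stage $i\le L$ that is reached has the following property.

$(H_i)$ *There are $z^*\in K$ and $e\in B(0,1)$ such that $\sigma^*:=c_i-R_ie$ satisfies*
$$z^*+\sigma^*\in Sol(F,K+S_i),\qquad\|\sigma^*\|\le(i+1)\gamma,\qquad R_i\|h_i-e\|\le\gamma.$$

Since $S_0=B(0,\gamma)$ and $h_0=0$, Lemma 2.3 gives $(H_0)$.

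**Claim 2:** *Let $i\le L$ and assume $(H_i)$. Then stage $i$ has at most $T$ large rounds and at most $L(T+1)$ preparatory rounds. If the stage is completed, then*
$$R_i^2\,(1-\langle h_{i+1},e\rangle)\le\gamma^2/32.\tag{3.3}$$

Write $R=R_i$ and $h=h_i$, and consider a round in which the algorithm does not stop. Then $F(w)\neq0$, and
$$\frac\lambda{\|F(w)\|}<\frac{\|b\|}\varepsilon,\qquad\langle b,x-z\rangle<\tau s\|b\|,\qquad\beta\|b\|\le\delta+\beta E\le2\gamma.\tag{3.4}$$
Put $d=\|n-e\|$ and $t=\min\{1,\rho/(2Rd)\}$, with $t=1$ if $d=0$. Since $\|n\|=1\ge\|e\|$,
$$M:=tR(1-\langle n,e\rangle)\ge\min\{Rd^2/2,\ \rho d/4\}.\tag{3.5}$$
The point
$$\sigma:=\sigma^*-tR(n-e)=c_i-R\big((1-t)e+tn\big)$$
lies in $B(c_i,R)$. It also lies in $B(0,\rho)$, because $\|\sigma^*\|\le\rho/2$. Hence $\sigma\in S_i$, and (2.2) gives
$$\langle n,w-z-\sigma\rangle\le2\rho\zeta/\|F(w)\|.$$
On the other hand, $w\in K+S_i$, so Lemma 2.3 gives $\langle n,w-z^*-\sigma^*\rangle\ge0$. Subtracting, we get
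$$\langle n,z-z^*\rangle\ge M-2\rho\zeta/\|F(w)\|.$$
Now $b-\lambda n\in N_C(z)$ and $\rho\zeta=\tau\varepsilon\gamma$. With (3.4), this yields
$$\langle b,z-z^*\rangle\ge\lambda M-2\tau\gamma\|b\|.\tag{3.6}$$

Next let $\tilde u=u-\beta b$ and $u^+=P_{B(x,s)}(\tilde u)$. By Claim 1, (3.2) and (3.4),
$$\|\tilde u-x\|^2\le s^2+2\beta\langle b,x-u\rangle+\beta^2\|b\|^2\le s^2+(2\tau s+4\gamma)\beta\|b\|\le s^2+4\tau s\beta\|b\|.$$
Thus $\|\tilde u-u^+\|\le2\tau\beta\|b\|$. The vector $\tilde u-u^+$ is normal to $B(x,s)$ at $u^+$, and $z^*$ is within distance $\gamma$ of this ball. Consequently,
$$\|u^+-z^*\|^2\le\|\tilde u-z^*\|^2+2\gamma\|\tilde u-u^+\|\le\|\tilde u-z^*\|^2+4\tau\gamma\beta\|b\|.$$
Combining this with (3.6), we find that the decrease $\Gamma:=\|u-z^*\|^2-\|u^+-z^*\|^2$ satisfies
$$\Gamma\ge2\beta\langle b,u-z\rangle-\beta^2\|b\|^2+2\beta\lambda M-8\tau\gamma\beta\|b\|.\tag{3.7}$$
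Also, by $(H_i)$ and $\lambda\le\kappa R$,
$$|E-\lambda d|\le\lambda\gamma/R\le\kappa\gamma.\tag{3.8}$$
We distinguish two cases.

*Case 1: $E>\gamma$.* Then $\beta=\gamma/E$, $\lambda d\ge E/2$ and $Rd\ge\lambda d/\kappa\ge128\gamma$. By (3.2) and (3.5), $\lambda M\ge64\gamma\lambda d\ge32\gamma E$. Moreover,
$$2\langle b,u-z\rangle-\beta\|b\|^2\ge(2\delta^2-2\delta E)-(\delta^2+2\delta E+\gamma E)\ge-5\gamma E.$$
Hence (3.7) gives $\Gamma\ge59\gamma^2-16\tau\gamma^2\ge\gamma^2$.

*Case 2: $E\le\gamma$.* Then $\beta=1$ and $2\langle b,u-z\rangle-\|b\|^2=\delta^2-E^2$. Since $\lambda d\le2\gamma$, we have $4\lambda d^2\le\min\{4\kappa Rd^2,8\gamma d\}\le M$. So (3.8) gives
$$2E^2\le4\lambda^2d^2+4(\lambda\gamma/R)^2\le\lambda M+4(\lambda\gamma/R)^2.$$
Further, $8\tau\gamma(\delta+E)\le(\delta^2+E^2)/2+64\tau^2\gamma^2$ and $64\tau^2=\kappa^2/L$. Therefore
$$\Gamma\ge\frac{\delta^2+E^2}2+\lambda M-4\Big(\frac{\lambda\gamma}R\Big)^2-\frac{\kappa^2\gamma^2}L.\tag{3.9}$$

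We now apply these estimates to each kind of round.

- A large round has $\Gamma\ge\gamma^2/64-5\kappa^2\gamma^2$ in both cases.
- A regular round has $\lambda=\kappa R$ and $\lambda d\le\gamma/2$. Thus $Rd\le128\gamma\le\rho/2$ and $t=1$, so $\Gamma\ge\kappa R^2(1-\langle n,e\rangle)-5\kappa^2\gamma^2$.
- Preparatory rounds occur in runs that directly follow a reset. A run has at most $i\le L$ rounds, whose steps are distinct members of $\{\kappa R/2,\kappa R/4,\dots\}$. By (3.9), the sum of $\Gamma$ over a run is at least $-(4/3+1)\kappa^2\gamma^2\ge-3\kappa^2\gamma^2$.

A reset does not increase $\|u-z^*\|$, and $\|u-z^*\|^2\le9s^2\le\kappa^2\gamma^2T$ at the start of the stage. Take any initial part of the stage, and suppose that it contains $I$ large rounds. It then contains at most $I+1$ runs of preparatory rounds and at most $T$ regular rounds. Summing the estimates and using $T\ge3$, we obtain
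$$\kappa R^2\sum_{\text{regular}}(1-\langle n,e\rangle)+\Big(\frac1{64}-8\kappa^2\Big)\gamma^2I\le7\kappa^2\gamma^2T.$$
Hence $I\le T$, which also bounds the number of preparatory rounds. Since $7\kappa<1/32$, inequality (3.3) follows as well.

**Claim 3:** *If $i<L$, $(H_i)$ holds and stage $i$ is completed, then $(H_{i+1})$ holds.*

Write $R=R_i$, $h'=h_{i+1}$ and $w^*=z^*+\sigma^*$. Since $\|h'-e\|^2\le2(1-\langle h',e\rangle)$, (3.3) gives $R\|h'-e\|\le\gamma/4$. For any $e'$, the point $\sigma':=c_{i+1}-R_{i+1}e'$ satisfies
$$\sigma'-\sigma^*=R(h'+e-2e').\tag{3.10}$$
It suffices to find $z'\in K$ and $e'\in B(0,1)$ such that
$$z'+\sigma'\in Sol(F,K+S_{i+1}),\qquad R\|e'-e\|\le\gamma/4.$$
Indeed, we then have $R_{i+1}\|h'-e'\|\le\gamma$ and $\|\sigma'-\sigma^*\|\le3\gamma/4$.

*Case 1: $F(w^*)=0$.* Take $z'=z^*$ and $e'=(e+h')/2$. Then $z'+\sigma'=w^*$, which is still a solution.

*Case 2: $F(w^*)\ne0$.* The linear function $\langle F(w^*),\cdot\rangle$ is minimized over $K+S_i$ at $w^*$. It is therefore minimized over $K$ at $z^*$ and over $S_i$ at $\sigma^*$. Since $\|\sigma^*\|<\rho$, the point $\sigma^*$ is a local, hence global, minimizer over $B(c_i,R)$. This means that $e=F(w^*)/\|F(w^*)\|$.

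Take any $w'\in Sol(F,K+S_{i+1})$ and write it as $z'+\sigma'$, with $z'\in K$ and $\|e'\|\le1$. Since $w^*\in K+S_{i+1}$, Lemma 2.3 gives $\langle e,w'-w^*\rangle\le0$. As $\langle e,z'-z^*\rangle\ge0$, it follows from (3.10) that $\langle e,h'+e-2e'\rangle\le0$. Thus
$$\|e'-e\|^2\le2-2\langle e,e'\rangle\le1-\langle e,h'\rangle\le\frac{\gamma^2}{32R^2},$$
which proves the claim.

**Claim 4:** *The algorithm stops in stage $L$ at the latest, and (3.1) holds.*

A regular round in stage $L$ would have $\lambda=\kappa R_L=\gamma/\varepsilon$ and $\|b\|\le\gamma/4$. Then $\|g\|\le\varepsilon$, and the algorithm would have stopped in Step 3. So stage $L$ cannot be completed. By Claims 2 and 3, there are at most $L+1$ stages, each with $O(LT)$ rounds.

At termination, $y\in C$ and $\hat A(y)=F(w)$. The vector $g-F(w)$ is a nonnegative multiple of $u-\lambda h_i-z\in N_C(z)$. Finally,
$$\|y-z\|\le\|w-z\|+\theta\|z\|\le\theta(r+\|x\|+1)=\tau\varepsilon s/2,$$
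and $\|y-x\|\le\|y-z\|+s+\gamma\le2s$. □

**Algorithm 3.4** (Projection-saving algorithm for VI(A, C))**.**

**Step 0.** Set $x=0$ and $j=0$.

**Step 1.** Run Algorithm 3.2 at $x$ with level $j$, obtaining $y$, $z$ and $g$.

**Step 2.** **If** $\|g\|\le2^{-j}$, **then** output $y^j:=y$ and update $j:=j+1$. **Else** update
$$x:=P_C\Big(x-\frac{2^{-12}}{j+8}\,\frac g{\|g\|}\Big).$$
GOTO **Step 1**.

**Theorem 3.5.** *Let Assumption 3.1 hold, and put $D=\operatorname{dist}(0,Sol(A,C))$ and $\chi=1+(2D+1)/r$. Algorithm 3.4 evaluates $A$ only on $C$ and generates an infinite sequence $\{y^j\}\subset C$. There is an absolute constant $c$ such that the following hold.*

(i) *The sequence $\{y^j\}$ converges to a solution of VI(A, C), and $\operatorname{res}(y^j)\le2^{1-j}$ for all $j$.*

(ii) *The total number of projections onto $C$ made before $y^j$ is output is at most*
$$N_j:=c\,(1+D)^2\chi^2\,4^j(j+8)^7.$$

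(iii) *Let $\eta>0$ be such that $\|A(v)-A(v')\|\le2^{-j-19}(j+8)^{-3/2}$ whenever $v,v'\in C\cap B(0,2D+1)$ and $\|v-v'\|\le\eta$. The total number of evaluations of $A$ made before $y^j$ is output is at most*
$$N_j+c\,(1+D)^2(j+8)^5\eta^{-2}.$$

*Proof.* Let $x^*\in Sol(A,C)$, and consider one pass through Steps 1 and 2. We use the notation of Algorithm 3.2. The length of the move in Step 2 is then $\tau s/2=2^{-12}/L$.

*Case 1: $\|g\|\le\varepsilon$.* By (3.1), $z=P_C(z+g-\hat A(y))$. Hence
$$\operatorname{res}(y)\le2\|y-z\|+\|g\|\le2\varepsilon.$$

*Case 2: $\|g\|>\varepsilon$.* By (3.1) and Lemma 2.3,
$$\langle g,x^*-z\rangle\le\langle\hat A(y),x^*-y\rangle+\langle\hat A(y),y-z\rangle\le\tau\varepsilon s/2\le\tau s\|g\|/2.$$
The stopping rule gives $\langle g,x-z\rangle\ge\tau s\|g\|$, so $\langle g,x-x^*\rangle\ge\tau s\|g\|/2$. The new point $x^+$ therefore satisfies
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2^{-24}L^{-2}.\tag{3.11}$$

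Apply (3.11) with a solution of norm $D$. It shows that $\|x\|\le2D$ throughout, and that levels $0,\dots,j$ involve at most
$$j+1+2^{24}D^2(j+8)^2\tag{3.12}$$
calls of Algorithm 3.2. In particular, every $y^j$ is produced.

Let $x^j$ be the value of $x$ when $y^j$ is output. By (3.1), $\|y^j-x^j\|\to0$. Since res is continuous on $C$ and $\operatorname{res}(y^j)\to0$, any cluster point $\bar x$ of the bounded sequence $\{x^j\}$ is a solution. By (3.11), $\|x^j-\bar x\|$ is nonincreasing, so it tends to zero. This proves (i).

At level $j$ we have $s/\gamma\le64L\chi/(\tau\varepsilon)$ and $\rho/\gamma=32L$. Hence
$$T=O(L^3\chi^24^j),\qquad T\rho^2=O(L).$$
Each round uses one projection onto $C$. So does each reset, and every reset is followed by Step 3. By Theorem 3.3, a call at a level not exceeding $j$ thus uses $O((j+8)^5\chi^24^j)$ projections. Multiplying by (3.12) gives (ii).

All evaluations take place in $C\cap B(0,2D+1)$. At level $j$ we have $\zeta=2^{-j-16}(j+8)^{-3/2}$, and $\zeta$ is larger at lower levels. So Lemma 2.4 applies with the given $\eta$, and a call uses $O(L^2T(1+\rho^2/\eta^2))$ evaluations. Multiplying by (3.12) gives (iii). □

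**Remark 3.6.** (a) The bound in (ii) depends on $A$ only through $D$. It contains no modulus of continuity, no bound on $\|A\|$ and no explicit dependence on $m$. The algorithm does not need to know $D$, and it stores a fixed number of vectors.

(b) The number $\eta$ in (iii) always exists, by uniform continuity on compact sets. If $A$ is $\nu$-Hölder on bounded subsets of $C$, with $0<\nu\le1$, then (iii) is of order $\varepsilon^{-2/\nu}$ up to logarithms. This is the order obtained in [6].

(c) No trial step is rejected and recomputed, either in (2.1) or in Algorithm 3.2. Unlike the methods of [9], however, the algorithm has nested loops, and its numerical constants are large. Theorem 3.5 is a complexity result, and we make no claim about practical speed.

## 4 Further Analysis

We now examine which features of Theorem 3.5 cannot be improved, and how to arrange (B3).

### 4.1 The number of evaluations

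The dependence on $\eta$ in Theorem 3.5(iii) cannot be removed, by the classical bisection argument.

**Proposition 4.1.** *Let $C=\mathbb R$. For every deterministic method and every $N$, there is a continuous nondecreasing $A:\mathbb R\to[-1,1]$ with a zero in $[0,1]$ such that the first $N$ points at which the method evaluates $A$ all have residual $1$.*

*Proof.* Start with $J=[0,1]$. At each query, replace $J$ by a nondegenerate closed subinterval that misses the query point. Answer $-1$ if the point lies to the left of $J$, and $1$ otherwise. After $N$ queries, let $A$ equal $-1$ to the left of $J$, equal $1$ to its right, and interpolate affinely on $J$. □

These mappings satisfy the hypotheses of [9] with $\mu=2$ and any $\delta$. The algorithms of [9] evaluate $A$ at all their iterates, and project once for every two evaluations. They therefore satisfy no analogue of Theorem 3.5(ii), at any rate.

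### 4.2 The exponent of the projection count

Consider a deterministic method that knows $B(0,1/2)\subset C$ and otherwise learns about the problem only by calling $P_C$ and $A$. Call it *feasible* if, on every problem satisfying Assumption 3.1 with $r=1/2$, its evaluation points and outputs lie in $C$. The number of evaluations is not restricted. Algorithm 3.4 is feasible. The next proof uses the resisting-oracle technique of [14].

**Theorem 4.2.** *Let $0<\varepsilon\le1/15$, $N=\lfloor(15\varepsilon)^{-2}\rfloor$ and $m\ge2N$. For every feasible method there is a problem satisfying Assumption 3.1, with $r=1/2$, $D\le\sqrt2$ and $\|A\|\le1$, on which every point output before the $N$-th projection has residual greater than $\varepsilon$.*

*Proof.* Put $\vartheta=3\varepsilon$. Fix a unit vector $e_0$, and let $d(x)=1-\langle e_0,x\rangle$ and $C=\{x:d(x)\ge0\}$. For orthonormal vectors $e_0,\dots,e_N$, to be chosen below, define
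$$\ell_0=d-\vartheta,\qquad\ell_i=7^{-i}\big(4\vartheta-\langle e_i,\cdot\rangle\big)\quad(i\ge1),\qquad f_t=\max\{0,\ell_0,\dots,\ell_t\}.$$
Let $\varphi_t$ be the convolution of $f_t$ with a fixed smooth probability density supported in $B(0,\vartheta/2)$. This function is smooth, convex and nonnegative. It vanishes at $e_0+5\vartheta(e_1+\dots+e_t)$, a point of $C$ of norm at most $\sqrt2$. Hence $\nabla\varphi_t$ vanishes exactly where $\varphi_t$ does. Set
$$A_t=\min\Big\{1,\frac{7^N\varphi_t}\vartheta\Big\}\frac{\nabla\varphi_t}{\|\nabla\varphi_t\|},$$
with $A_t=0$ where $\varphi_t=0$. This mapping is continuous. It is pseudomonotone, being a pointwise positive multiple of $\nabla\varphi_t$. We take $A=A_N$.

Let $p^1,p^2,\dots$ be the results of the projections, and put $Q_t=\operatorname{conv}(B(0,1/2)\cup\{p^1,\dots,p^t\})$. After $t<N$ projections, choose $e_{t+1}$ orthogonal to $e_0,\dots,e_t,p^1,\dots,p^t$. Until the next projection, answer all evaluations with $A_{t+1}$. If the method makes fewer than $N$ projections, choose the remaining $e_i$ orthogonal to all the results. The condition $m\ge2N$ leaves room for these choices.

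**Claim 1:** *If $t<t'\le N$, then $A_{t'}=A_{t+1}$ and $\|A_{t'}\|=1$ on $Q_t$.*

Suppose that $x\in Q_t$ is a convex combination giving weight $\alpha$ to a point of $B(0,1/2)$. Then $|\langle e_i,x\rangle|\le\alpha/2\le d(x)$ for $i>t$. Hence $|\langle e_i,\cdot\rangle|\le d+\vartheta$ on $Q_t+B(0,\vartheta/2)$ for $i>t$.

At points of this set with $d\le2\vartheta$, we get $7^{-i}\vartheta\le\ell_i\le7^{1-i}\vartheta$ for $i>t$. At the other points, $\ell_0>\vartheta$ and $\ell_i\le(d+5\vartheta)/7\le\ell_0$ for $i>t$. In both cases $f_{t'}=f_{t+1}\ge7^{-N}\vartheta$, and the claim follows.

**Claim 2:** *After exactly $t<N$ projections, all evaluation points and outputs lie in $Q_t$.*

We use induction on the actions of the method. By Claim 1, all earlier evaluations agree with $A_{t+1}$. All earlier projections onto $C$ are also projections onto $Q_t$, since their results lie in $Q_t\subset C$. The method has therefore seen exactly what it would see on VI($A_{t+1},Q_t$). That problem satisfies Assumption 3.1, so feasibility places the next evaluation point or output in $Q_t$.

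By the two claims, the constructed run is the run of the method on VI(A, C). Let $y\in Q_t$ with $t<N$. Then $-A(y)=\sum_{i=0}^N\alpha_ie_i$, with $\alpha_i\ge0$ and $\sum\alpha_i^2=1$. Consequently,
$$\operatorname{res}(y)^2=\min\{\alpha_0,d(y)\}^2+1-\alpha_0^2.$$
If $d(y)<\vartheta/2$, then $\ell_0<0$ on $B(y,\vartheta/2)$, so $\alpha_0=0$ and $\operatorname{res}(y)=1$. Otherwise $\operatorname{res}(y)\ge\min\{1,d(y)\}\ge\vartheta/2>\varepsilon$. □

Theorem 4.2 concerns only the exponent of $\varepsilon$. We do not claim that the logarithmic factor, or the dependence on $D$ and $r$, is optimal.

### 4.3 The inscribed ball

Let $C$ be any nonempty closed convex set, and put $p^0=P_C(0)$. We build a list of $m$ vectors. At each step, take a unit vector $e$ orthogonal to those already listed, and compute $P_C(p^0\pm e)$.

- If both projections equal $p^0$, then $e\perp C-p^0$. List $e$.
- Otherwise one of them, say $p$, satisfies $|\langle e,p-p^0\rangle|\ge\|p-p^0\|^2>0$. List $p-p^0$.

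The listed vectors are linearly independent. Those of the second kind lie in $V:=\operatorname{span}(C-p^0)$, and the others lie in $V^\perp$. Hence the points $p$, together with $p^0$, are the vertices of a simplex in $C$ with the same affine hull as $C$.

If $V=\{0\}$, the problem is trivial. Otherwise, move the origin to the center of the ball inscribed in this simplex, and work in $V$ with the mapping $P_V\hat A$. This preserves (B1), the solutions and the residual. Thus, after $2m+1$ additional projections, Theorem 3.5 applies under (B1) and (B2) alone. In particular, it applies to every problem covered by [9]. The radius obtained does not depend on $A$, but it may be small.

## 5 An Application

**Example 5.1** (Traffic networks)**.** In the model of [9, Example 5.2], an origin–destination pair $w$ has demand $b_w>0$ and path set $P_w$. The feasible flows form the set
$$C=\Big\{x\ge0:\sum_{p\in P_w}x_p=b_w\ \ \forall w\Big\}.$$
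The path-cost mapping is continuous and monotone whenever the link costs are continuous and nondecreasing. Take as origin the flow that splits each demand equally among its paths. In the affine hull of $C$, condition (B3) then holds with $r=\min_wb_w/|P_w|$, and $D\le(\sum_wb_w^2)^{1/2}$.

Theorem 3.5 therefore gives flows converging to an equilibrium. The number of projections needed for a given normalized residual is bounded in terms of the demands and the numbers of paths alone, however steeply the costs rise under congestion.

## 6 Conclusion

For solvable variational inequalities whose mapping is continuous and pseudomonotone on the feasible set, we have established the following.

1. A linesearch-free algorithm converges to a solution without condition (1.3), evaluating the mapping only at feasible points.
2. It reaches normalized residual $\varepsilon$ with $O(\varepsilon^{-2}\log^7(1/\varepsilon))$ projections. The constant depends only on $r$ and $D$, whereas the algorithms of [9] admit no such bound.
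3. In high dimension, this count is optimal in $\varepsilon$, up to the logarithmic factor, among deterministic feasible methods.
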